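\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\title{Pseudorandomness for Adaptive Multi-Head Automata and Gamblers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Additional read heads make a finite-state gambler a better predictor, and so does letting the heads move adaptively. We show that neither resource helps much against pseudorandomness. For each fixed $h$, we construct an explicit generator that stretches $O(\log^2 n)$ bits to $n$ bits and fools, with inverse-polynomial error, every nonuniform polynomial-time logspace machine with $h$ adaptive one-way heads. This is the seed length of Nisan's generator for a single head. For the same time, space, and error, we obtain seed length $O(h^6\log^4 n)$ when $h$ is arbitrary, and $\sqrt{T}\,(\log n)^{O(1)}$ for a fixed number of two-way heads running for $T$ steps. We also prove that bounded-error polynomial-time logspace machines with a fixed number of one-way heads on their random tape can be simulated deterministically in polynomial time and $O(\log^2 n)$ space. As one application to gambling, there is a binary sequence, computable in polylogarithmic space, on which every adaptive multi-head finite-state gambler has bounded capital.
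\end{abstract}

\section{Introduction}

This paper constructs pseudorandom generators for machines that read a string with several adaptively moving heads. For any fixed number of one-way heads, their seed length matches that of Nisan's generator for one head.

Finite-state dimension, due to Dai, Lathrop, Lutz, and Mayordomo~\cite{DLLM04}, measures how well a finite-state gambler can predict a sequence. Huang, Li, Lutz, and Lutz~\cite{HLLL} gave the gambler trailing heads that reread the past on a fixed schedule. Cruz, Glashausser, Li, and Lutz~\cite{CGLL} allowed the schedule to depend on the data. They proved that this adaptivity adds predictive power, as does each further adaptive head, in analogy with the theorem of Yao and Rivest~\cite{YR78} on multi-head automata. Cruz, Glashausser, and Lutz~\cite{CGL} then showed that one adaptive trailing head can outperform any number of oblivious ones.

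The lower bounds in these works use sequences that contain fresh random bits at a positive rate, and they control only the exponential growth rate of a gambler's capital. This leaves a basic question about the power of adaptive heads. How much randomness does it take to make a string \emph{indistinguishable} from a random one, for every test that such heads can perform?

For one head and logarithmic memory, $O(\log^2 n)$ random bits suffice, by the work of Nisan~\cite{Nis92}. Impagliazzo, Nisan, and Wigderson~\cite{INW94} extended this to one two-way head that visits each cell boundedly often. Both arguments rely on the fact that little information passes between the two sides of any cut in the tape. This fails for two one-way heads, which can compare the two halves of the tape bit by bit.

Other generators we know of do not fill the gap. Gurjar and Volk~\cite{GV20} fool read-$k$ branching programs whose reading order is oblivious and known in advance; see~\cite{CHW26} for later improvements. The generator of Impagliazzo, Meka, and Zuckerman~\cite{IMZ12} allows adaptivity, but its seed length is about the square root of the number of configurations, and two heads already have $n^2$ configurations. Recent work on derandomization includes simulations of models beyond $\mathsf{BPL}$ by Cheng and Wu~\cite{CW26}, a read-once simulation of machines that reread random bits locally by Cheng, Huang, and Wu~\cite{CHW26}, and a proof of $\mathsf{L}=\mathsf{BPL}$ announced by OpenAI for machines that use fresh coins at every step (see~\cite{Xie26}). To our knowledge, no explicit generator with polylogarithmic seed length was known even for two adaptive one-way heads.

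We summarize our results for nonuniform machines that read $n$ bits, have polynomially many states, and run in polynomial time. The error is inverse polynomial.

Our first main result, Theorem~\ref{thm:few}, is an explicit generator with seed length $2^{O(h)}\log^2 n$ for $h$ adaptive one-way heads. The proof removes one head at a time. While a head rests on a cell, the machine is effectively an $(h-1)$-head machine on the rest of the tape, and by induction it cannot learn anything useful about the seed. The same theorem gives seed length $2^{O(h)}\sqrt{T}\,(\log n)^{O(1)}$ for $h$ two-way heads running for $T$ steps (Corollary~\ref{cor:twoway}). For fixed $h$ this is nontrivial up to nearly quadratic time, the range covered by the time--space tradeoff of Babai, Nisan, and Szegedy~\cite{BNS92} for multi-head machines.

Our second main result, Theorem~\ref{thm:many}, removes the exponential dependence on the number of one-way heads: seed length $O(h^6\log^4 n)$ suffices. Its proof is a hybrid argument in which the run of the machine determines the order in which cells become pseudorandom.

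Our third main result, Theorem~\ref{thm:sc}, extends Nisan's theorem that randomized logspace is contained in $\mathsf{SC}$~\cite{Nis94}. With any fixed number of one-way heads on the random tape, bounded-error polynomial-time logspace can still be simulated deterministically in polynomial time and $O(\log^2 n)$ space.

Finally, we return to gamblers. Theorem~\ref{thm:source} concerns nonuniform gamblers with a fixed number of heads, finitely many distinct bets, polynomially many states, and polynomial time. It gives a source that spends $\log^{3+o(1)}n$ random bits on its first $n$ bits, on which each such one-way gambler almost surely has bounded capital. The effect of two-way movement was left open in~\cite{CGLL}; we show that $o(n)$ random bits suffice against two-way gamblers whose total time is $n^{2-\Omega(1)}$. Theorem~\ref{thm:sequence} gives a single sequence, computable in polylogarithmic space, on which all the gamblers of~\cite{CGLL} have bounded capital.

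Several ingredients are borrowed. The generator is the recursion of Nisan and Zuckerman~\cite{NZ96}, instantiated with bounded-independence samplers as in~\cite{BR94}; what is new is its analysis. Transcripts are a form of the crossing sequences used in~\cite{YR78}, and eliminating a participant by Cauchy--Schwarz comes from~\cite{BNS92}. Lemma~\ref{lem:load} is the classical cup-game bound (see~\cite{DS87}), and the one-sided comparison in Lemma~\ref{lem:dominate} is in the spirit of Patarin's technique~\cite{Pat08}. Fixing a seed one level at a time is from~\cite{Nis94}.

Section~\ref{sec:model} defines the models, Section~\ref{sec:prelim} collects preliminaries, and Section~\ref{sec:gen} defines the generator. Sections~\ref{sec:few} and~\ref{sec:many} give its two analyses. The deterministic simulation is in Section~\ref{sec:sc}, the results on gamblers are in Section~\ref{sec:gamble}, and Section~\ref{sec:conc} lists open problems.

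\section{Adaptive Multi-Head Machines and Programs}\label{sec:model}

\subsection{Notation}

Logarithms are base 2, and $[m]=\{1,\ldots,m\}$. Finite tapes are indexed from 1 and infinite sequences from 0. We write $x^{i\to a}$ for the string $x$ with its $i$th symbol replaced by $a$. For a distribution $\mu$ and a function $f$, we write $\mu(f)$ for the expectation of $f$ under $\mu$. The uniform distribution on any finite set is denoted by $U$.

\subsection{Machines and Programs}

An \emph{$h$-head machine} with $w$ states and time $T$ has $h$ read-only heads on a tape of $n$ cells. In each step it either outputs 0 or 1, or changes state and moves each head by at most one cell. Its action is an arbitrary function of the time, the state, the head positions, and the scanned symbols, and it gives an output within $T$ steps. The machine makes \emph{$p$ sweeps} if each head, initially facing right, changes direction at most $p-1$ times. It is \emph{one-way} if $p=1$. Note that these machines are nonuniform and know where their heads are.

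Our inductions need a slightly more general model.

\begin{definition}
Let $\Gamma$ be a finite alphabet and $h\geq 0$. An \emph{$h$-head program} $M$ on $\Gamma^m$ consists of
\begin{itemize}
\item a finite strict partial order $(V,\prec)$ of \emph{configurations}, with a \emph{start} $v_0\in V$;
\item two incomparable \emph{outcomes} 0 and 1, placed above all configurations;
\item \emph{head positions} $\pi_1(v)\leq\cdots\leq\pi_h(v)$ in $[m]$ for each $v\in V$; and
\item a \emph{transition function} $\delta:V\times\Gamma^h\to V\cup\{0,1\}$ with $\delta(v,\vec a)\succ v$ for all $v$ and $\vec a$.
\end{itemize}
The \emph{size} of $M$ is $|V|+2$.
\end{definition}

A configuration \emph{scans} the cells at its head positions, and an outcome scans nothing. The \emph{run} on $x\in\Gamma^m$ from $v$ begins with $v$ and repeatedly applies $\delta$ to the current configuration and the scanned symbols, until it reaches an outcome. We write $M(x)$ for the outcome of the run from $v_0$.

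\begin{definition}
For $0\leq k\leq m$, let $N_k(v)=|\{j:\pi_j(v)\leq k\}|$. A program is \emph{$r$-crossing} if, for each $k$, the value of $N_k$ changes fewer than $r$ times along every chain of configurations. An \emph{$(h,r,W)$-program} is an $r$-crossing $h$-head program of size at most $W$.
\end{definition}

This condition limits how often heads cross a cut. It does not limit the information that passes between heads on opposite sides of the cut. Idle heads can be added at cell 1 without changing $r$ or $W$.

\begin{observation}\label{obs:machine}
An $h$-head machine on $n$ cells with $w$ states, time $T$, and $p$ sweeps is equivalent to an $(h,\,hp+1,\,wT(pn)^h+2)$-program.
\end{observation}
\begin{proof}
Regard each head as advancing, possibly with jumps, along the route $1,\ldots,n,n,\ldots,1,1,\ldots$ of length $pn$. A configuration records the time, the state, and the place of each head on this route. Put $v\prec v'$ if $v'$ has a later time and no head is at an earlier place in $v'$ than in $v$. Along any chain, each head crosses each cut at most $p$ times. Transitions that would exceed the time or sweep bound never occur in a run from the start, and we redirect them to 0.
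\end{proof}

\begin{observation}\label{obs:closure}
An $(h,r,W)$-program on $\Sigma^{2m}$ can be regarded as an $(h,r,W)$-program on $(\Sigma^2)^m$. Applying a fixed map to the symbol in each cell before running a program also preserves $(h,r,W)$, even if the map depends on the cell.
\end{observation}
\begin{proof}
For the first statement, replace each position $i$ by $\lceil i/2\rceil$, so that the new $N_k$ is the old $N_{2k}$. For the second, absorb the maps into $\delta$.
\end{proof}

\subsection{Gamblers}

A \emph{bet} is a distribution $\beta$ on $\{0,1\}$. If a gambler has capital $d(y)$ after the prefix $y$ and bets $\beta$ on the next bit, then $d(ya)=2\beta(a)d(y)$. Thus $d$ is a martingale for the uniform distribution.

An \emph{adaptive $h$-head finite-state gambler} (\emph{adaptive $h$-FSG})~\cite{CGLL} has finitely many states, each carrying a rational bet, and $h$ heads that start on cell 0. In step $n$ its leading head is on cell $n$, and it places the bet of its current state on that cell. The state and the $h$ scanned bits then determine the next state and which trailing heads advance along with the leading head. We will also consider much stronger gamblers.

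\begin{definition}\label{def:nonuniform}
A \emph{nonuniform gambler} has a fixed number of heads, all starting on cell 0, and a fixed finite set of bets. It acts as a machine does, but never halts. Its leading head never moves left, and no other head passes it. The bet on cell 0 is fixed, and each step that moves the leading head onto a cell also selects the bet on that cell.

We require a polynomially bounded function $T$ such that, on every sequence, the leading head reaches cell $n$ within $T(n)$ steps. We also require that only $n^{O(1)}$ states can occur in the first $T(n)$ steps. The gambler is \emph{one-way} if no head moves left. It is \emph{subquadratic} if $T(n)=O(n^{2-\alpha})$ for some $\alpha>0$.
\end{definition}

Every adaptive $h$-FSG is a nonuniform gambler that is both one-way and subquadratic.

\section{Pseudorandomness Preliminaries}\label{sec:prelim}

A \emph{generator} with seed length $s$ is a map $g:\{0,1\}^s\to\Gamma^n$. It \emph{$\varepsilon$-fools} $M$ if $|U(M\circ g)-U(M)|\leq\varepsilon$. We call a family of generators \emph{explicit} if any requested output symbol can be computed from the seed in time polynomial in $s$ and space $O(s)$.

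Let $\ell$ be a power of 3, and let $t\geq 2$ be even. From now on,
\[\Sigma=\{0,1\}^\ell,\qquad q=2^\ell,\qquad \Gamma=\Sigma^2.\]
We identify $\Gamma$ with $\mathbb{F}_2[X]/(X^{2\ell}+X^\ell+1)$, which is a field for such $\ell$~\cite{vL99}, and embed $\Sigma$ in it by padding with zeros.

A \emph{random substitution} $\varphi:\Sigma\to\Gamma$ is the evaluation map of a uniformly random polynomial of degree less than $t$ over this field. It is described by $2t\ell$ bits, and its values are uniform and $t$-wise independent. Let $\mu_\varphi$ be the distribution of $\varphi(y)$ for uniform $y\in\Sigma$. The only property we need is the following standard moment bound.

\begin{lemma}\label{lem:moment}
For every $A:\Gamma\to[0,1]$, we have $\E_\varphi\big[(\mu_\varphi(A)-U(A))^t\big]\leq (t/q)^{t/2}$.
\end{lemma}
\begin{proof}
The quantity $\mu_\varphi(A)$ is an average of $q$ variables in $[0,1]$, each with mean $U(A)$. By $t$-wise independence, its $t$th central moment is the same as for fully independent variables. Hoeffding's inequality bounds that moment by
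\[\int_0^\infty tu^{t-1}\cdot 2e^{-2qu^2}\,du=\frac{2\,(t/2)!}{(2q)^{t/2}}\leq (t/q)^{t/2}.\qedhere\]
\end{proof}

\section{Defining the Generator}\label{sec:gen}

A substitution acts on a string over $\Sigma$ symbol by symbol, doubling its length. For $n=2^k$, the seed of the \emph{substitution generator} consists of a uniform $y\in\Sigma$ and independent random substitutions $\varphi_1,\ldots,\varphi_k$. Its output is
\[\varphi_1(\varphi_2(\cdots\varphi_k(y)\cdots))\in\Sigma^n.\]
The seed length is $\ell+2t\ell\log n$. Each output symbol takes $k$ polynomial evaluations, so the generator is explicit.

To produce symbols in $\{0,1\}^b$ with $b\leq\ell$, keep the first $b$ bits of each symbol. If $n$ is not a power of 2, round it up and discard the extra symbols. By Observation~\ref{obs:closure}, it therefore suffices to fool programs on $\Sigma^n$ with $n=2^k$. This in turn reduces to the analysis of one substitution.

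\begin{lemma}\label{lem:recursion}
Suppose that $\E_\varphi|\mu_\varphi^m(M)-U(M)|\leq\varepsilon$ for every $m\leq n$ and every $(h,r,W)$-program $M$ on $\Gamma^m$. Then the substitution generator $(\varepsilon\log n)$-fools every $(h,r,W)$-program on $\Sigma^n$.
\end{lemma}
\begin{proof}
Let $M_0$ be such a program, and let $M_j=M_{j-1}\circ\varphi_j$. Put $m=n/2^j$. By Observation~\ref{obs:closure}, $M_{j-1}$ is an $(h,r,W)$-program on $\Gamma^m$ and $M_j$ is one on $\Sigma^m$. Moreover,
\begin{equation}\label{eq:level}
U(M_j)=\mu_{\varphi_j}^m(M_{j-1}).
\end{equation}
Since $\varphi_j$ is independent of $M_{j-1}$, we have $\E|U(M_j)-U(M_{j-1})|\leq\varepsilon$. The probability that $M_0$ accepts the generator's output is $\E\,U(M_k)$, so summing over $j$ proves the lemma.
\end{proof}

\section{Fooling a Fixed Number of Heads}\label{sec:few}

\begin{theorem}\label{thm:few}
For all $h,r,b\geq 1$, $n\geq 2$, $W\geq 3$, and $\varepsilon\in(0,1)$, there is an explicit generator that $\varepsilon$-fools every $(h,r,W)$-program on $(\{0,1\}^b)^n$ and has seed length
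\[2^{O(h)}\big(b+r\log(nW/\varepsilon)\big)\log n.\]
In particular, seed length $2^{O(h)}\log(nwT/\varepsilon)\log n$ suffices for one-way $h$-head machines on $n$ bits with $w$ states and time $T$.
\end{theorem}

To prove this theorem, we first isolate the part of a program that depends on one cell. Let $M$ be an $(h,r,W)$-program on $\Gamma^m$ with $h\geq 1$, and let $i\in[m]$.

A \emph{visit} to $i$ is a maximal stretch of a run during which $i$ is scanned. The number of heads on $i$ is $N_i-N_{i-1}$, which changes at most $2(r-1)$ times. A run with $k$ visits changes it at least $2(k-1)$ times, so there are at most $r$ visits.

A \emph{transcript} for $i$ is a chain
\[\tau:\quad u_1\prec v_1\prec u_2\prec v_2\prec\cdots\prec u_k\prec v_k,\qquad 1\leq k\leq r,\]
in which every $u_j$ scans $i$ and no $v_j$ does; $v_k$ may be an outcome. There are at most $\sum_{k=1}^r(W(W-2))^k\leq W^{2r}$ transcripts for $i$. Recalling that $v_0$ is the start, define Boolean functions as follows.
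\begin{itemize}
\item $A_{i,\tau}(x)=1$ if, for $1\leq j\leq k$, the first element not scanning $i$ in the run on $x$ from $u_j$ is $v_j$.
\item $B_{i,\tau}(x)=1$ if, for $0\leq j<k$, the first element scanning $i$ in the run on $x$ from $v_j$ is $u_{j+1}$, and the run from $v_k$ reaches 1 without scanning $i$.
\item $B_i(x)=1$ if the run on $x$ from $v_0$ reaches 1 without scanning $i$.
\end{itemize}
The functions $B_{i,\tau}$ and $B_i$ do not depend on $x_i$. Classifying accepting runs by where their visits begin and end gives
\begin{equation}\label{eq:decomp}
M=B_i+\sum_\tau A_{i,\tau}B_{i,\tau}.
\end{equation}

Throughout the computation of $A_{i,\tau}$, some head is on cell $i$. Once the content of that cell is fixed, this head is no longer needed.

\begin{lemma}\label{lem:eliminate}
For all $a,a'\in\Gamma$, the function $x\mapsto A_{i,\tau}(x^{i\to a})A_{i,\tau}(x^{i\to a'})$ is computed by an $(h-1,2r,2W)$-program $M[i,\tau,a,a']$.
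\end{lemma}
\begin{proof}
Let $V_j$ be the set of configurations $v$ that scan $i$ and satisfy $u_j\preceq v\prec v_j$. Every element of $V_j$ precedes every element of $V_{j+1}$. Form a program on $V_1\cup\cdots\cup V_k$ with the inherited order and with start $u_1$. From each configuration, delete one head that is on $i$.

To move from $v\in V_j$, apply $\delta$ as though cell $i$ contained $a$. If the result lies in $V_j$, go there. If it is $v_j$, go to $u_{j+1}$, or to the outcome 1 when $j=k$. Otherwise go to 0. This program computes $A_{i,\tau}(x^{i\to a})$. Deleting the head shifts the count at each cut by a constant, so the program is $r$-crossing.

Now place the corresponding program for $a'$ above this one in the order, and redirect acceptance in the first program to the start of the second. The result has size at most $2W$. Along any chain, the count at each cut changes at most $2(r-1)+1<2r$ times.
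\end{proof}

For a distribution $\mu$ on $\Gamma$, let $\psi=\mu-U$, so that $\sum_a|\psi(a)|\leq 2$. Let $H_i=\mu^i\times U^{m-i}$, and define
\begin{align*}
\err(M)&=\max_{0\leq i\leq m}|H_i(M)-U(M)|,\\
D_{i,\tau}(x)&=\sum_{a\in\Gamma}\psi(a)A_{i,\tau}(x^{i\to a}),\\
Q_{i,\tau}&=H_{i-1}\big(D_{i,\tau}^2\big).
\end{align*}
By~\eqref{eq:decomp}, we have $H_i(M)-H_{i-1}(M)=\sum_\tau H_{i-1}(B_{i,\tau}D_{i,\tau})$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:cs}
\err(M)\leq\sum_{i,\tau}\sqrt{Q_{i,\tau}}.
\end{equation}
Expanding the square gives
\begin{equation}\label{eq:expand}
Q_{i,\tau}=\sum_{a,a'}\psi(a)\psi(a')\,H_{i-1}\big(M[i,\tau,a,a']\big).
\end{equation}
Comparing this with the same expansion of $U(D_{i,\tau}^2)$, we obtain
\begin{equation}\label{eq:step}
Q_{i,\tau}\leq U\big(D_{i,\tau}^2\big)+4\max_{a,a'}\,\err\big(M[i,\tau,a,a']\big).
\end{equation}
In the first term, the other cells are uniform and so carry no information about $\mu$. The second term involves programs with fewer heads.

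\begin{lemma}\label{lem:few}
Let $m\leq n$ and $\varepsilon\in(0,1)$, and suppose that
\[K=n(2^hW)^{2^{h+1}r},\qquad \eta=\Big(\frac{\varepsilon}{5K^2}\Big)^{2^h},\qquad t=20h+4,\qquad q\geq(t/\eta)^2.\]
Let $M$ be an $(h,r,W)$-program on $\Gamma^m$, and let $\mu=\mu_\varphi$. With probability at least $1-\varepsilon$ over $\varphi$, we have $Q_{i,\tau}\leq(\varepsilon/K)^2$ for all $i$ and $\tau$, and $\err(M)\leq\varepsilon$.
\end{lemma}
\begin{proof}
Let $\mathcal{F}_0=\{M\}$. For $j<h$, let $\mathcal{F}_{j+1}$ consist of all programs obtained from members of $\mathcal{F}_j$ by Lemma~\ref{lem:eliminate}. These families do not depend on $\varphi$. Each member of $\mathcal{F}_j$ is an $(h-j,2^jr,2^jW)$-program, so it has at most $K$ pairs $(i,\tau)$. Hence $|\mathcal{F}_j|\leq(Kq^4)^j$. Since $q\geq K$, the families $\mathcal{F}_0,\ldots,\mathcal{F}_{h-1}$ give rise to at most $(Kq^4)^h\leq q^{5h}$ functions $D_{i,\tau}$.

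Let $D$ be one of these functions. Applying Markov's inequality, Jensen's inequality, and Lemma~\ref{lem:moment} for each fixed $x$ gives
\[\Pr_\varphi\big[U(D^2)>\eta\big]\leq\eta^{-t/2}\,\E_\varphi\, U(D^t)\leq\Big(\frac{t}{\eta q}\Big)^{t/2}\leq q^{-t/4}=q^{-5h-1}.\]
So except with probability $1/q\leq\varepsilon$, all of them satisfy $U(D^2)\leq\eta$. Fix such a $\varphi$.

Let $\varepsilon_j=5K^2(\varepsilon/(5K^2))^{2^j}$. Then $\varepsilon_0=\varepsilon$, and for $j<h$ we have $\eta\leq\varepsilon_{j+1}$ and $5\varepsilon_{j+1}=(\varepsilon_j/K)^2$. We show by downward induction that $\err\leq\varepsilon_j$ on $\mathcal{F}_j$.

Members of $\mathcal{F}_h$ have no heads, so they compute constants and have error 0. Suppose the bound holds on $\mathcal{F}_{j+1}$. For each member of $\mathcal{F}_j$, inequality~\eqref{eq:step} gives
\[Q_{i,\tau}\leq\eta+4\varepsilon_{j+1}\leq(\varepsilon_j/K)^2,\]
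and then~\eqref{eq:cs} gives $\err\leq\varepsilon_j$. The case $j=0$ yields both conclusions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Apply Lemma~\ref{lem:few} with $\varepsilon'=\varepsilon/(2\log n)$ in place of $\varepsilon$. Its hypothesis on $q$ and the condition $\ell\geq b$ can both be met with
\[\ell=O\big(b+4^hr\,(h+\log(nW/\varepsilon))\big).\]
The lemma gives $\E_\varphi|\mu_\varphi^m(M)-U(M)|\leq2\varepsilon'$, so the generator has error at most $\varepsilon$ by Lemma~\ref{lem:recursion}. Its seed length is $O(h\ell\log n)$. The statement about machines follows from Observation~\ref{obs:machine}.
\end{proof}

Because $b$ and $r$ enter the bound additively, the theorem also applies to heads that move in both directions without restriction.

\begin{corollary}\label{cor:twoway}
Let $L=\log(nwT/\varepsilon)$. There is an explicit generator with seed length
\[2^{O(h)}\big(\sqrt{TL}+L\big)\log n\]
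that $\varepsilon$-fools every $h$-head machine on $n$ bits with $w$ states and time $T$.
\end{corollary}
\begin{proof}
Divide the tape into blocks of $b=\lceil\sqrt{TL}\,\rceil$ bits, padding it to at least two full blocks. During $b$ steps, each head stays within its current block and the two neighboring blocks. So a $3h$-head program whose cells are the blocks can simulate $b$ steps in one transition.

The configurations of this program are those of the machine at times divisible by $b$, ordered by time. There are at most $wTn^h$ of them. Every chain has at most $r=\lceil T/b\rceil$ elements, so the program is $r$-crossing. Now apply Theorem~\ref{thm:few}.
\end{proof}

\section{Fooling Many Heads}\label{sec:many}

The preceding argument takes a square root for every head, so it gives nothing once $h$ exceeds a constant multiple of $\log n$. In this section we analyze the same generator without induction on $h$.

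\begin{theorem}\label{thm:many}
For all $h,r\geq 1$, $n\geq 2$, $W\geq 3$, and $\varepsilon\in(0,1)$, there is an explicit generator that $\varepsilon$-fools every $(h,r,W)$-program on $\{0,1\}^n$ and has seed length
\[O\big(h^3r^2\log(nW/\varepsilon)\log^3n\big).\]
In particular, seed length $O(h^6\log(nwT/\varepsilon)\log^3n)$ suffices for one-way $h$-head machines on $n$ bits with $w$ states and time $T$.
\end{theorem}

The plan is to start from a uniform string and rewrite its cells one at a time with samples from $\mu_\varphi$. Rewriting a cell is safe if it is scanned together with only a few cells that were already rewritten, because a few samples reveal little about $\varphi$. No fixed order guarantees this, since an adaptive head may rest on any cell while the other heads read most of the tape. We therefore choose the order from the run, and we rewrite each cell in a way that preserves the information on which the earlier choices were based.

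Fix an $(h,r,W)$-program $M$ on $\Gamma^m$ with $m\leq n$, and fix $\varepsilon\in(0,1)$. Set
\begin{equation}\label{eq:params}
\kappa=\lceil2hr(2+\ln n)\rceil,\quad \gamma=\frac{\varepsilon}{W^2},\quad \eta=\frac{\varepsilon\gamma^{2\kappa}}{n},\quad t=20h\kappa+4,\quad q\geq(t/\eta^2)^2.
\end{equation}

We first add noise, so that no step is too unlikely. From a configuration $v$, the \emph{noisy run} on $x$ jumps to each configuration or outcome $v'\succ v$ with probability $\gamma$. With the remaining probability it follows $\delta$. Its outcome differs from $M(x)$ with probability at most $W^2\gamma=\varepsilon$.

A \emph{path} is a chain from $v_0$ to an outcome, and its \emph{steps} are its pairs of consecutive elements. Let $\Pr[P\mid x]$ be the probability that the noisy run on $x$ takes the path $P$.

\subsection{Choosing the Order of the Cells}

A set $R\subseteq[m]$ divides the tape into \emph{zones}: the single cells of $R$, and the maximal intervals disjoint from $R$. Call configurations $u$ and $v$ \emph{$R$-equivalent} if $\pi_j(u)$ and $\pi_j(v)$ lie in the same zone for every $j$. Since head positions are sorted, this holds exactly when $u$ and $v$ agree on $N_{i-1}$ and $N_i$ for all $i\in R$. An outcome is equivalent only to itself.

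The \emph{$R$-trace} $\tr_R(P)$ of a path $P$ is the list of its steps $(u,v)$ in which $u$ and $v$ are not $R$-equivalent. Traces have three immediate properties.
\begin{itemize}
\item Every trace contains the last step, so it determines the outcome. The $\emptyset$-trace contains only that step.
\item If $R\subseteq R'$, then $\tr_R(P)$ is a sublist of $\tr_{R'}(P)$ and is determined by it.
\item Adding one cell to $R$ adds at most $2(r-1)$ steps to the trace.
\end{itemize}

The \emph{load} of a cell in a trace is the number of steps $(u,v)$ of the trace for which $u$ scans that cell. Given $P$, we order the cells greedily. Let $R_0(P)=\emptyset$. For $1\leq k\leq m$, let $i_k(P)$ be the cell outside $R_{k-1}(P)$ with the largest load in $\tr_{R_{k-1}(P)}(P)$, taking the leftmost in case of a tie. Let $R_k(P)=R_{k-1}(P)\cup\{i_k(P)\}$. By the second property and induction on $j$,
\begin{equation}\label{eq:stable}
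\tr_{R_k(P)}(P')=\tr_{R_k(P)}(P)\quad\Longrightarrow\quad i_j(P')=i_j(P)\text{ for all }j\leq k.
\end{equation}

\begin{lemma}\label{lem:load}
For every path $P$ and every $k\in[m]$, the load of $i_k(P)$ in $\tr_{R_k(P)}(P)$ is at most $\kappa$.
\end{lemma}
\begin{proof}
For $0\leq j<k$, let $\alpha_j$ be the average load of $i_{j+1},\ldots,i_k$ in the $R_j$-trace. Then $\alpha_0\leq1$.

Let $j\leq k-2$. The cell $i_{j+1}$ has the largest load among these cells, so removing it does not increase the average. Passing to the $R_{j+1}$-trace adds at most $2hr$ to the total load. Hence
\[\alpha_{j+1}\leq\alpha_j+\frac{2hr}{k-j-1},\]
and so $\alpha_{k-1}\leq1+2hr(1+\ln n)$. This is the load of $i_k$ in the $R_{k-1}$-trace. Passing to the $R_k$-trace adds at most $2(r-1)$ to it.
\end{proof}

\subsection{The Tests Applied to One Cell}

Let $v$ and $u$ be configurations, let $v'$ be a configuration or an outcome, and let $Z=(Z_1,\ldots,Z_h)$ be a tuple of intervals. Define $F[v,u,v',Z](x)$ to be the probability that the noisy run on $x$, started at $v$, reaches $u$ while keeping $\pi_j$ in $Z_j$ for every $j$, and then steps to $v'$.

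Let $\sigma=((u_1,v_1),\ldots,(u_s,v_s))$ be the $R$-trace of some path. Let $Z^e$ list the zones that contain the heads of $u_e$. A path has $R$-trace $\sigma$ exactly when, for each $e$, it goes from $v_{e-1}$ to $u_e$ within one equivalence class and then steps to $v_e$. Therefore
\begin{equation}\label{eq:factor}
\Pr[\tr_R=\sigma\mid x]=\prod_{e=1}^sF[v_{e-1},u_e,v_e,Z^e](x).
\end{equation}
Each factor is at least $\gamma^2$, since the noisy run can jump directly to $u_e$, if it is not already there, and then to $v_e$. The $e$th factor depends only on cells in the zones $Z^e$. Each such cell either lies outside $R$ or is scanned by $u_e$.

Given $i\in R$ and $x$, collect the factors for which $u_e$ scans $i$. This rewrites~\eqref{eq:factor} as
\begin{equation}\label{eq:AB}
\Pr[\tr_R=\sigma\mid x^{i\to a}]=A(a)\,B,
\end{equation}
where $A(a)$ is the product of those factors and $B>0$ is the product of the others, which does not depend on $a$.

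We now define a small family that will contain all the functions $A$ we meet. For $z\in\Gamma^m$, a \emph{basic test} is a function
\[a\mapsto F[v,u,v',Z](\tilde z^{\,i\to a}),\]
where $i\in[m]$ and $\tilde z$ agrees with $z$ outside the cells scanned by $u$. Let $\mathcal{A}(z)$ be the set of products of at most $\kappa$ basic tests. Call $z$ \emph{good} for $\varphi$ if $|\mu_\varphi(A)-U(A)|\leq\eta$ for every $A\in\mathcal{A}(z)$.

\begin{lemma}\label{lem:good}
Each $z\in\Gamma^m$ is good with probability at least $1-\varepsilon$ over $\varphi$.
\end{lemma}
\begin{proof}
There are at most $W^3m^{2h+1}q^{2h}$ basic tests. Since~\eqref{eq:params} gives $q\geq2W^3m$, we have
\[|\mathcal{A}(z)|\leq\big(W^3m^{2h+1}q^{2h}+1\big)^\kappa\leq q^{5h\kappa}.\]
By Lemma~\ref{lem:moment} and Markov's inequality, each test deviates by more than $\eta$ with probability at most $(t/(\eta^2q))^{t/2}\leq q^{-t/4}=q^{-5h\kappa-1}$. So $z$ fails to be good with probability at most $1/q\leq\varepsilon$.
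\end{proof}

\subsection{Rewriting the Tape}

Fix $\varphi$ and write $\mu=\mu_\varphi$. Draw $x^0\in\Gamma^m$ uniformly, and draw $P^0$ from the noisy run on $x^0$. If $x^0$ is not good, abort. Otherwise perform $m$ rounds. Round $k$ starts from $(x,P)=(x^{k-1},P^{k-1})$ and proceeds as follows.
\begin{enumerate}
\item Let $i=i_k(P)$, $R=R_k(P)$, and $\sigma=\tr_R(P)$. Let $A$ and $B$ be as in~\eqref{eq:AB}.
\item Draw $a\in\Gamma$ with probability $\mu(a)A(a)/\mu(A)$, and set $x^k=x^{i\to a}$.
\item Draw $P^k$ from the noisy run on $x^k$, conditioned on having $R$-trace $\sigma$.
\end{enumerate}

Each round preserves the outcome of the path. By~\eqref{eq:stable}, round $k$ also preserves $i_1,\ldots,i_k$. So the cells rewritten before round $k$ all lie in $R$, and $x$ agrees with $x^0$ outside $R$.

It follows that every factor of $A$ is a basic test for $x^0$. By Lemma~\ref{lem:load} there are at most $\kappa$ factors, so $A\in\mathcal{A}(x^0)$ and $A\geq\gamma^{2\kappa}$ everywhere. As $x^0$ is good, every round that is performed satisfies
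\begin{equation}\label{eq:balanced}
U(A)\leq\mu(A)+\eta\leq(1+\varepsilon/n)\,\mu(A).
\end{equation}

Let $\nu_k(x,P)$ be the probability that the process does not abort and $(x^k,P^k)=(x,P)$. We compare it with the weight
\[\omega_k(x,P)=\Pr[P\mid x]\prod_{j\in R_k(P)}\mu(x_j)\prod_{j\notin R_k(P)}U(x_j).\]
For intermediate $k$ these weights need not sum to 1. However, $\omega_0$ and $\omega_m$ are the joint distributions of an input and its noisy run under $U$ and $\mu^m$, respectively.

\begin{lemma}\label{lem:dominate}
For $0\leq k\leq m$, we have $\nu_k\leq(1+\varepsilon/n)^k\,\omega_k$ pointwise.
\end{lemma}
\begin{proof}
The case $k=0$ is clear. Let $k\geq1$, and consider a pair $(x',P')$ with $\nu_k(x',P')>0$. Let $i=i_k(P')$, $R=R_k(P')$, and $\sigma=\tr_R(P')$.

Call $(x,P)$ a \emph{predecessor} if round $k$ can lead from it to $(x',P')$. By~\eqref{eq:stable}, every predecessor has $i_k(P)=i$, $R_k(P)=R$, and $\tr_R(P)=\sigma$, and $x$ agrees with $x'$ outside cell $i$. All predecessors therefore use the same $A$ and $B$. At least one of them occurs in an execution that does not abort, so~\eqref{eq:balanced} holds for this $A$.

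Each predecessor leads to $(x',P')$ with probability
\[\frac{\mu(x'_i)A(x'_i)}{\mu(A)}\cdot\frac{\Pr[P'\mid x']}{A(x'_i)B}=\frac{\mu(x'_i)\Pr[P'\mid x']}{\mu(A)B}.\]
Let $C=\prod_{j\in R\setminus\{i\}}\mu(x'_j)\prod_{j\notin R}U(x'_j)$. Every predecessor has $R_{k-1}(P)=R\setminus\{i\}$, so by~\eqref{eq:AB} their total $\omega_{k-1}$-weight is at most
\[C\sum_{a\in\Gamma}U(a)A(a)B=C\,B\,U(A).\]
The induction hypothesis now gives
\begin{align*}
\nu_k(x',P')&\leq(1+\varepsilon/n)^{k-1}\,\frac{U(A)}{\mu(A)}\,C\,\mu(x'_i)\Pr[P'\mid x']\\
&\leq(1+\varepsilon/n)^k\,\omega_k(x',P').\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $f(\varphi)$ be the probability of aborting. For $o\in\{0,1\}$, let $p_o$ and $p'_o$ be the probabilities that the noisy run has outcome $o$ under $U$ and under $\mu^m$. The rounds preserve the outcome, so Lemma~\ref{lem:dominate} with $k=m$ gives
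\[p_o-f(\varphi)\leq e^\varepsilon p'_o\leq p'_o+2\varepsilon.\]
Using both outcomes, we get $|p_1-p'_1|\leq f(\varphi)+2\varepsilon$. Removing the noise costs at most another $2\varepsilon$, and $\E_\varphi f(\varphi)\leq\varepsilon$ by Lemma~\ref{lem:good}. Hence
\[\E_\varphi|\mu_\varphi^m(M)-U(M)|\leq5\varepsilon.\]

Now replace $\varepsilon$ by $\varepsilon/(5\log n)$ and apply Lemma~\ref{lem:recursion}. Conditions~\eqref{eq:params} can be met with $t=O(h\kappa)$ and $\ell=O(\kappa\log(nW/\varepsilon))$, where $\kappa=O(hr\log n)$. The seed length $O(t\ell\log n)$ is therefore as stated. For one-way machines, Observation~\ref{obs:machine} gives $r=h+1$ and $\log W=O(h\log(nwT))$.
\end{proof}

\section{Derandomizing Multi-Head Access to Random Bits}\label{sec:sc}

Trying every seed of our generator takes quasipolynomial time. In this section we use the proof of Theorem~\ref{thm:few} to do better. By~\eqref{eq:cs} and~\eqref{eq:expand}, one can certify that a substitution works for a given program by estimating the acceptance probabilities of programs with one head fewer.

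\begin{theorem}\label{thm:sc}
Fix $h$ and $p$. Suppose that a language is decided with bounded error by a polynomial-time logspace machine that has $h$ heads on its random tape, each making at most $p$ sweeps. Then the language is decided deterministically in polynomial time and, simultaneously, $O(\log^2n)$ space.
\end{theorem}

For each input, Observation~\ref{obs:machine} turns such a machine into a polynomial-size $(hp+1)$-crossing program on its random bits. The tables of its order, head positions, and transitions are computable in logarithmic space. So the theorem follows from the next lemma.

\begin{lemma}\label{lem:estimate}
Fix $h\geq0$ and $r\geq1$. There is a deterministic algorithm that, given the tables of an $(h,r,W)$-program $M$ on $(\{0,1\}^b)^n$ and an integer $1/\varepsilon$, computes $U(M)$ to within $\varepsilon$. It uses time $N^{O(1)}$ and space $O(\log^2N)$, where $N=nW2^b/\varepsilon$. Its answer is a dyadic rational with $O(\log N)$ bits.
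\end{lemma}
\begin{proof}
We use induction on $h$, for all $r$ at once. If $h=0$, follow the unique run.

Let $h\geq1$, and pad the tape so that $n=2^k$ with $k\geq1$. Let $\varepsilon'=\varepsilon/(2k)$. Choose $K$, $t$, and $\ell\geq b$ as in Lemma~\ref{lem:few} for error $\varepsilon'$. Since $h$ and $r$ are fixed, we can take $K$ and $q$ to be $N^{O(1)}$, and $t$ is constant. In particular, there are only $q^{2t}=N^{O(1)}$ substitutions.

Regard $M$ as a program $M_0$ on $\Sigma^n$. We choose $\varphi_1,\ldots,\varphi_k$ in turn, setting $M_j=M_{j-1}\circ\varphi_j$. Let $\theta=(\varepsilon'/K)^2$.

To test a candidate $\varphi$ for $\varphi_j$, regard $M_{j-1}$ as a program over $\Gamma$ and let $\mu=\mu_\varphi$. We estimate every $Q_{i,\tau}$ to within $\theta$ using~\eqref{eq:expand}. The values $\psi(a)$ can be computed exactly by enumeration. The quantity $H_{i-1}(M_{j-1}[i,\tau,a,a'])$ is the acceptance probability, under $U$, of the program that first replaces the symbol $yy'\in\Sigma^2$ in each cell before $i$ by $\varphi(y)$. By Observation~\ref{obs:closure}, this is an $(h-1,2r,2W)$-program. We estimate its acceptance probability recursively to within $\theta/4$.

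Accept the first candidate for which all the estimates of $Q_{i,\tau}$ are at most $2\theta$. By Lemma~\ref{lem:few}, some candidate is accepted. It satisfies $Q_{i,\tau}\leq3\theta$ for all $i$ and $\tau$, so~\eqref{eq:level} and~\eqref{eq:cs} give
\[|U(M_j)-U(M_{j-1})|\leq K\sqrt{3\theta}\leq\varepsilon/k.\]
Finally, $M_k$ has only $q$ inputs. We compute $U(M_k)$ exactly and output it.

The chosen substitutions occupy $O(\log^2N)$ bits, and all loop variables and partial sums occupy $O(\log N)$ bits. There are $N^{O(1)}$ recursive calls, each with parameter $N^{O(1)}$. We do not store their input tables. By the construction in Lemma~\ref{lem:eliminate}, any entry can be recomputed from the tables of $M$ and the stored substitutions in polynomial time and $O(\log^2N)$ space. The recursion has constant depth $h$, so the stated bounds hold.
\end{proof}

\section{Sequences on Which Adaptive Gamblers Cannot Win}\label{sec:gamble}

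A \emph{source} is an algorithm that turns fair random bits into an infinite binary sequence. Any countable family of gamblers can be defeated by diagonalization. The sources below are fixed in advance and work against each of the uncountably many gamblers in the stated classes.

\begin{theorem}\label{thm:source}
For nonuniform gamblers as in Definition~\ref{def:nonuniform}, the following hold.
\begin{enumerate}
\item There is a source that uses $\log^{3+o(1)}n$ random bits to produce its first $n$ bits, on which each one-way gambler has bounded capital with probability 1.
\item There is a source that uses $o(n)$ random bits to produce its first $n$ bits, on which each subquadratic gambler has bounded capital with probability 1.
\end{enumerate}
\end{theorem}

In both cases, every sequence that the source can produce has prefixes of Kolmogorov complexity $o(n)$.

\begin{proof}
Each source outputs $00$, followed by independent blocks of lengths $2^k$ for $k=1,2,\ldots$. Block $k$ is the output of a generator $g_k$ with error $2^{-k}$. Let $h_k=\lceil\log\log(k+3)\rceil$.

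For the first source, take $g_k$ from Theorem~\ref{thm:few}, for $(h_k,\,h_k+1,\,2^{kh_k}+2)$-programs on $2^k$ bits. Its seed length is $k^{2+o(1)}$. For the second, take $g_k$ from Corollary~\ref{cor:twoway}, for machines with $h_k$ heads, $2^{k^2}$ states, and time $2^{2k-\lfloor\sqrt k\rfloor}$. Its seed length is at most $2^{k-\sqrt k/2}k^{O(1)}=o(2^k)$. Summing over blocks gives the stated numbers of random bits.

Fix a gambler of the relevant kind, with martingale $d$. For $c>0$, let $d^c(y)=c$ if $d$ is at least $c$ on some prefix of $y$, and let $d^c(y)=d(y)$ otherwise. Then $d^c$ takes values in $[0,c]$ and satisfies $d^c(y0)+d^c(y1)\leq2d^c(y)$.

Fix a prefix $y$ of length $2^k$ and a threshold $\theta\in[0,c]$. A machine reading $x\in\{0,1\}^{2^k}$ can decide whether $d^c(yx)>\theta$ by simulating the gambler, with $y$ built into its transitions. Its state records
\begin{itemize}
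\item the gambler's state and pending bet;
\item the positions of the simulated heads that are still in $y$, while the corresponding real heads wait on the first cell of $x$;
\item how often each pair of a bet and a revealed bit has occurred in $x$; and
\item whether the capital has reached $c$.
\end{itemize}
The counts determine the current capital. This machine has $2^{O(k)}$ states and time at most $T(2^{k+1})+1$, uniformly in $y$, $c$, and $\theta$. It is one-way if the gambler is.

So there is a $k_0$, depending only on the gambler, such that $g_k$ fools all these machines when $k\geq k_0$. Integrating over $\theta$ gives, for a uniform seed $s$,
\begin{equation}\label{eq:fair}
\E_s\,d^c(y\,g_k(s))\leq\E_{x\sim U}\,d^c(yx)+c\,2^{-k}\leq d^c(y)+c\,2^{-k}.
\end{equation}

Let $j\geq k_0$, let $C_j$ be the maximum of $d$ on strings of length at most $2^j$, and let $c>C_j$. Iterating~\eqref{eq:fair} from block $j$ onward and applying Markov's inequality shows that the capital ever reaches $c$ with probability at most $C_j/c+2^{1-j}$. Letting $c\to\infty$ and then $j\to\infty$, we conclude that the capital is unbounded with probability 0.
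\end{proof}

Direct diagonalization against multi-head gamblers stores the whole prefix, because the trailing heads reread it. With the generator, it is enough to store the seeds.

\begin{theorem}\label{thm:sequence}
There is a sequence $S\in\{0,1\}^\omega$ such that $S[n]$ is computable in space $(\log n)^{O(1)}$ and, for every $h$, every adaptive $h$-FSG has bounded capital on $S$.
\end{theorem}
\begin{proof}
We may assume that every gambler has initial capital 1. Let $G_e$ be the gambler whose tables are encoded by the binary expansion of $e\geq1$, using a trivial gambler for invalid codes. Then $G_e$ has at most $e$ heads and at most $e$ states. Let $d_e$ be its martingale.

The programs that simulate $G_e$ on block $k$ in the preceding proof have size at most $2^{Cek}$, for an absolute integer constant $C\geq3$. Let $k_e$ be the least $k$ with $h_k\geq Ce$; note that $k_e\geq5$. For the generators of the first source,~\eqref{eq:fair} then holds for $G_e$ whenever $k\geq k_e$. Define
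\[c_e=2^{2^{k_e}+e+2}\qquad\text{and}\qquad\Psi_k(y)=\sum_{e\,:\,k_e\leq k}\frac{d_e^{c_e}(y)}{c_e}.\]
The sum has at most $k$ terms.

Begin $S$ with $00$. Given the prefix $y$ of length $2^k$, append $g_k(s)$ for the first seed $s$ that minimizes $\Psi_k(y\,g_k(s))$. By~\eqref{eq:fair}, this increases $\Psi_k$ by at most $k2^{-k}$. Capital at most doubles with each bet, so the term for $G_e$ is at most $2^{-e-2}$ when it first enters the sum. At the end of every block, the sum is therefore at most
\[\sum_{e\geq1}2^{-e-2}+\sum_{k\geq5}k2^{-k}<1.\]
If $d_e$ ever reached $c_e$, its term would equal 1 from then on. Hence $d_e<c_e$ on every prefix of $S$.

To compute $S[n]$, find the seeds for the blocks $k\leq\log n$ in turn by exhaustive search, and store them. Whenever a simulated head needs a bit, regenerate it from its seed. Evaluating and comparing values of $\Psi_k$ requires iterated sums and products of rationals with $n^{O(1)}$ bits. These operations lie in logspace-uniform $\mathsf{NC}$, so they can be carried out in space $(\log n)^{O(1)}$.
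\end{proof}

\section{Conclusion}\label{sec:conc}

The hierarchy and separation theorems of~\cite{HLLL,CGLL,CGL} show that extra heads and adaptivity let a gambler exploit more patterns. Our results show that, for any fixed number of one-way heads, they still cannot expose a generator with Nisan's seed length.

Several questions remain. First, can the two analyses be combined to give seed length $h^{O(1)}\log^2n$? Second, can a logspace machine with two one-way heads on its random tape be simulated by one that reads each random bit once? Third, how many random bits are needed against real-time two-way gamblers? Corollary~\ref{cor:twoway} gives roughly $\sqrt n$ for a block of length $n$. Finally, both proofs use the fact that the transitions are determined by the input, and we do not know what happens when the heads move nondeterministically.

\end{document}
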